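\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[american]{babel}
\usepackage[round]{natbib}
\usepackage{mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\EO}{\mathrm{EO}}
\newcommand{\Act}{\mathcal{A}}

\title{Upper entropy for 2-monotone lower probabilities\\ with $O(n^2\log n)$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper entropy is a standard measure of the total uncertainty in a credal set. For a 2-monotone lower probability on $n$ outcomes, Vu, Destercke and Pichon compute it exactly through $O(n)$ submodular minimizations. With the fastest known strongly polynomial minimization algorithm, due to Ene and Nguyen, this gives a randomized method with $O(n^3\log n)$ oracle queries and $\widetilde O(n^4)$ arithmetic operations. We give a deterministic algorithm with $O(n^2\log n)$ queries and $O(n^3\log^2 n)$ operations, which saves a factor $n$ in both. More generally, it finds the lexicographically optimal base of any submodular function. It therefore also yields a deterministic algorithm for submodular minimization that attains the randomized bound of Ene and Nguyen.
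\end{abstract}

\section{Introduction}\label{sec:intro}

When the available information does not single out one probability, it can be described by a convex set of probabilities, called a \emph{credal set} \citep{walley}. Belief functions, possibility distributions and probability intervals all define such sets, and all are instances of 2-monotone lower probabilities. Comparing or selecting such models calls for a number that summarizes how much uncertainty they contain.

Upper entropy, the largest Shannon entropy in the credal set, is the usual choice for total uncertainty. It is well supported axiomatically \citep{klir} and is used in machine learning to assess predictions \citep{hullermeier}.

An exact procedure for the 2-monotone case was given by \citet{abellan}. \citet{vu} proved that it can be run with $O(n^2)$ calls to submodular function minimization (SFM), where $n$ is the number of outcomes. They also showed that $O(n)$ calls suffice if one uses the decomposition algorithm, which goes back to \citet{fujishige80}. The strongly polynomial cost of one call has fallen from $O(n^5\EO+n^6)$ \citep{orlin} to $\widetilde O(n^3\EO+n^4)$ \citep{lsw,dvz,jlsz}. Here $\EO$ is the time of one oracle query and $\widetilde O$ hides powers of $\log n$. Most recently, \citet{ene} reached $O(n^2\log n)$ queries. Their algorithm works in exact real arithmetic, and takes $\widetilde O(n^3)$ operations if randomized or $\widetilde O(n^{\omega+1})$ if deterministic, $\omega$ being the matrix multiplication exponent. Some combinatorial SFM algorithms can perform the whole decomposition within their bound for one call \citep{fleischer,nagano}, but the best of these bounds is $O(n^5\EO+n^6)$. To our knowledge, no such result was available for the faster algorithms, which all rely on cutting planes.

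This paper removes the factor $n$ due to the decomposition (see Table~\ref{tab}). We contribute the following.
\begin{itemize}
\item We compute the distribution of maximum entropy exactly and deterministically in time $O(n^2\log n\,\EO+n^3\log^2 n)$. On rational input, all intermediate numbers have polynomial size. The algorithm makes no SFM call. Its main ingredient is a linear inequality, obtained from at most $n$ queries, that all the sets of the decomposition satisfy simultaneously. This is the subject of Section~\ref{sec:main}.
\item We obtain the same bound for upper R\'enyi entropies and for the smallest Kullback--Leibler divergence to a reference distribution. The latter is among the questions raised by \citet{vu}. See Section~\ref{sec:div}.
\item We obtain the same bound for SFM and its parametric version. For SFM alone, this lowers the deterministic operation count of \citet{ene} from $\widetilde O(n^{\omega+1})$ to $O(n^3\log^2n)$, with the same order of queries. See Section~\ref{sec:sfm}.
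\end{itemize}

\begin{table}[h]
\centering
\caption{Strongly polynomial bounds for upper entropy.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Method & Queries & Operations & Type\\
\midrule
Parametric SFM \citep{nagano} & $O(n^5)$ & $O(n^6)$ & deterministic\\
\citet{vu} with \citet{ene} & $O(n^3\log n)$ & $\widetilde O(n^{\omega+2})$ & deterministic\\
\citet{vu} with \citet{ene} & $O(n^3\log n)$ & $\widetilde O(n^{4})$ & randomized\\
Algorithm~\ref{algo} & $O(n^2\log n)$ & $O(n^3\log^2 n)$ & deterministic\\
\bottomrule
\end{tabular}
\end{table}

Several ideas that we use come from earlier work. Running one cutting-plane process through all contractions of the ground set, with no restart, is the strategy of \citet{ene}. We do not need their implication graph or their barrier. Inferring an exact equation from a thin integer direction goes back to \citet{gls} and is central to \citet{jiang}. Our inequality is the residual of an isotonic regression on a greedy vector; \citet{bach} and \citet{kumar} use this regression to produce candidate solutions. Our matrix update resembles the second-order perceptron \citep{cesa}, and we count surviving cuts by a determinant, as \citet{atkinson} do. Finally, cutting-plane methods with optimal oracle complexity and quadratic work per iteration are known, both randomized \citep{jlsw} and deterministic \citep{quadratic}. We do not use them, and we claim no new bound for general convex optimization.

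\section{Preliminaries}

\subsection{2-monotone lower probability}

Let $\Omega=\{1,\ldots,n\}$ with $n\ge2$. We write $x(A)=\sum_{i\in A}x_i$ for $x\in\mathbb R^n$, $\mathbf 1_A$ for the indicator vector of $A$, and $e_i$ for the $i$th unit vector. All set functions vanish on $\emptyset$. A set function $\nu$ is \emph{submodular} when $\nu(A\cup B)+\nu(A\cap B)\le\nu(A)+\nu(B)$ for all $A,B\subseteq\Omega$. Its \emph{base polyhedron}
\[
B(\nu)=\{x\in\mathbb R^n:\ x(\Omega)=\nu(\Omega),\ x(A)\le\nu(A)\ \ \forall A\subseteq\Omega\}
\]
is a nonempty polytope. A set $A$ is \emph{tight} for $x\in B(\nu)$ if $x(A)=\nu(A)$. Unions and intersections of tight sets are tight \citep{fujishige05}.

\begin{definition}
A \emph{2-monotone lower probability} is a nondecreasing set function $\mu$ with $\mu(\Omega)=1$ whose dual $\bar\mu(A)=1-\mu(\Omega\setminus A)$ is submodular.
\end{definition}

The credal set $\mathcal P(\mu)$ consists of the probability vectors $p$ with $p(A)\ge\mu(A)$ for all $A$. Taking complements shows that $\mathcal P(\mu)=B(\bar\mu)$.

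Set functions are given by a value oracle, and a query to $\bar\mu$ costs one query to $\mu$. By \emph{operations} we mean additions, subtractions, multiplications, divisions and comparisons.

\subsection{Upper entropy}

The quantity to compute is
\[
\mathrm{UE}(\mu)=\max_{p\in\mathcal P(\mu)}\ -\sum_{i=1}^np_i\log p_i .
\]
We find the maximizer exactly; the value then takes at most $n$ logarithms. The maximizer has a classical description, whose short proof is recalled in Appendix~\ref{app:base}. Fix a vector $q\in\mathbb R^n$ with positive entries. The \emph{level sets} of a vector $x$ are the sets $\{i:x_i\le\alpha q_i\}$ for $\alpha\in\mathbb R$.

\begin{proposition}[\citealp{fujishige80,fujishige05}]\label{prop:base}
Let $\nu$ be submodular. Exactly one $x^*\in B(\nu)$ has all its level sets tight. Moreover:
\begin{enumerate}[label=(\alph*)]
\item for each $\alpha$, the set $\{i:x_i^*\le\alpha q_i\}$ is the largest minimizer of $\nu(A)-\alpha q(A)$;
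\item $x^*$ minimizes $\sum_iq_i\varphi(x_i/q_i)$ over $B(\nu)$, for every real convex function $\varphi$ on an interval containing all the ratios $x_i/q_i$ with $x\in B(\nu)$.
\end{enumerate}
\end{proposition}

The vector $x^*$ is the \emph{lexicographically optimal base}. We call its level sets the \emph{principal sets}; they form the chain that the decomposition algorithm finds one set at a time. Taking $\nu=\bar\mu$, $q=\mathbf 1_\Omega$ and $\varphi(\xi)=\xi\log\xi$ shows that $x^*$ is then the distribution of maximum entropy.

\section{Computing upper entropy without decomposition}\label{sec:main}

This section proves our main result.

\begin{proposition}[Main result]\label{prop:main}
For every submodular $\nu$ and positive $q$, the deterministic Algorithm~\ref{algo} returns $x^*$ after $O(n^2\log n)$ queries and $O(n^3\log^2n)$ operations. If the entries of $q$ and the values of $\nu$ are rationals of at most $L$ bits, all numbers computed have $\operatorname{poly}(n,L)$ bits.

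In particular, the distribution attaining $\mathrm{UE}(\mu)$ for a 2-monotone $\mu$ is found in time $O(n^2\log n\,\EO+n^3\log^2n)$.
\end{proposition}

The algorithm keeps a partition of $\Omega$ into \emph{groups}, each with one distinguished element, its \emph{representative}. The partition is \emph{safe} if every principal set is a union of groups. Each iteration orders the groups and queries $\nu$ along that order. The answers give either $x^*$ or a new inequality on the principal sets. Two groups are merged once the accumulated inequalities prove that no principal set separates them.

\subsection{One cut for all principal sets}\label{sec:cut}

Let $G_1,\ldots,G_k$ be an ordering of the groups, with representatives $r_1,\ldots,r_k$. Put $P_0=\emptyset$ and $P_j=G_1\cup\cdots\cup G_j$. Let $g$ be the largest convex function on $[0,q(\Omega)]$ with $g(q(P_j))\le\nu(P_j)$ for $0\le j\le k$. Its graph is the lower convex hull of the points $(q(P_j),\nu(P_j))$. On $[q(P_{j-1}),q(P_j)]$ it is affine with some slope $\beta_j$, and $\beta_1\le\cdots\le\beta_k$. Define
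\begin{equation}\label{eq:cut}
c_j=\nu(P_j)-g(q(P_j)),\qquad a=\sum_{j=1}^{k-1}c_j\,(e_{r_{j+1}}-e_{r_j}).
\end{equation}
Then $c_j\ge0$ and $c_0=c_k=0$. We call $a$ the \emph{cut} of the ordering. The points come sorted by abscissa, so after $k$ queries the slopes and the cut take $O(n)$ operations.

\begin{lemma}\label{lem:cut}
The cut has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If the partition is safe, then $a(S)\ge0$ for every principal set $S$.
\item If the partition is safe and $a=0$, then $x_i^*=\beta_jq_i$ for all $j$ and all $i\in G_j$.
\item If $v\in\mathbb R^n$ satisfies $v_{r_j}-v_{r_{j+1}}\ge\gamma\ge0$ for all $j<k$, then $a^Tv\le-\gamma\|a\|_1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_j=\nu(P_j)-\nu(P_{j-1})$. Then
\begin{equation}\label{eq:group}
a(G_j)=c_{j-1}-c_j=\beta_jq(G_j)-d_j .
\end{equation}
Let $S=\bigcup_{j\in J}G_j$ be a union of groups. The difference $\nu(S\cap P_j)-\nu(S\cap P_{j-1})$ is at least $d_j$ for $j\in J$, by submodularity, and is zero for $j\notin J$. Summing over $j$ gives
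\begin{equation}\label{eq:greedy}
\sum_{j\in J}d_j\le\nu(S).
\end{equation}

(i) Let $S$ be principal, so that it is a union of groups as above. By Proposition~\ref{prop:base}(a), $S$ minimizes $\nu(A)-\alpha q(A)$ for some $\alpha$. The affine function $\xi\mapsto\nu(S)+\alpha(\xi-q(S))$ is thus at most $\nu(P_j)$ at each $q(P_j)$, and hence is at most $g$. At $\xi=q(S)$ this reads $\nu(S)\le g(q(S))$. Next, $\sum_{j\in J}\beta_jq(G_j)$ is the integral of the nondecreasing function $g'$ over a subset of $[0,q(\Omega)]$ of measure $q(S)$. It is therefore at least $\int_0^{q(S)}g'=g(q(S))$. With \eqref{eq:group} and \eqref{eq:greedy}, we get $a(S)\ge g(q(S))-\nu(S)\ge0$.

(ii) Define $x_i=\beta_jq_i$ for $i\in G_j$. By \eqref{eq:group}, $x(G_j)=d_j$. So $x(P_j)=\nu(P_j)$ for all $j$, and $x(\Omega)=x^*(\Omega)$. Every level set $S$ of $x^*$ satisfies $x(S)\le\nu(S)=x^*(S)$, by \eqref{eq:greedy}. Every level set of $x$ is some $P_j$, and satisfies $x^*(P_j)\le\nu(P_j)=x(P_j)$. Let $\alpha_1<\cdots<\alpha_l$ be the values taken by $x_i^*/q_i$, and let $S_1\subset\cdots\subset S_l=\Omega$ be the corresponding level sets. Summation by parts gives
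\[
\sum_i(x_i-x_i^*)\frac{x_i^*}{q_i}=\sum_{h<l}(\alpha_{h+1}-\alpha_h)\bigl(x^*(S_h)-x(S_h)\bigr)\ge0 .
\]
Exchanging the roles of $x$ and $x^*$ gives $\sum_i(x_i^*-x_i)x_i/q_i\ge0$. The two inequalities add up to $-\sum_i(x_i-x_i^*)^2/q_i\ge0$, so $x=x^*$.

(iii) By \eqref{eq:cut}, $a^Tv\le-\gamma\sum_jc_j$ and $\|a\|_1\le2\sum_jc_j$.
\end{proof}

Property (i) is what makes decomposition unnecessary. Property (iii) is what makes the method strongly polynomial: the relative depth of the cut is controlled by the gaps of $v$, whatever the values of $\nu$.

\begin{example}
Let $n=3$, $q=\mathbf 1_\Omega$, and let $\nu=\bar\mu$ be the plausibility function
\[
\begin{array}{c|cccccc}
A&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}\\\hline
\bar\mu(A)&0.2&0.8&0.6&1&0.7&0.9
\end{array}
\]
Here $x^*=(0.2,0.4,0.4)$, and the principal sets are $\emptyset$, $\{1\}$ and $\Omega$. The ordering $\{2\},\{1\},\{3\}$ gives the values $0,0.8,1,1$. Thus $g(\xi)=\xi/3$, $c_1=7/15$, $c_2=5/15$ and $a=(2,-7,5)/15$, which is nonnegative on all three principal sets. The safe ordering $\{1\},\{2,3\}$ gives the points $(0,0),(1,0.2),(3,1)$, all on their lower hull. Then $a=0$, and the slopes $0.2$ and $0.4$ give $x^*$. No ordering of singletons has $a=0$, because no set of size two is tight for $x^*$. Merging is therefore necessary.
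\end{example}

\subsection{Separating the coordinates}

To apply Lemma~\ref{lem:cut}(iii), we need a vector whose coordinates at the representatives are well separated. The next lemma builds one deterministically from vectors that each separate some of the pairs.

\begin{lemma}\label{lem:spread}
Let $\emptyset\ne R\subseteq\Omega$, $\delta>0$, and $v^i\in\mathbb R^n$ for $i\in R$. Suppose that for all distinct $i,j\in R$, coordinates $i$ and $j$ differ by at least $\delta$ in $v^i$ or in $v^j$. In $O(n^2\log n)$ operations one can find a convex combination $v$ of the $v^i$ such that
\[
|v_i-v_j|\ge\delta\,(2n)^{-22}\qquad\text{for all distinct }i,j\in R .
\]
\end{lemma}

We denote this procedure by \textsc{Spread}; it is described and analyzed in Appendix~\ref{app:spread}. It combines the vectors two by two in $\lceil\log_2n\rceil$ rounds, and in each round it picks a coefficient that keeps the cancellations under control.

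\subsection{The algorithm}

Algorithm~\ref{algo} stores the rescaled cuts $a_1,a_2,\ldots$, a multiplier $\lambda_s$ for each of them, and a vector $u$ that will equal $\sum_s\lambda_sa_s$. The indices in a set $\Act$ are \emph{active}. An index that leaves $\Act$ is \emph{retired}: it never returns, and its multiplier no longer changes. We write
\begin{equation}\label{eq:state}
Q=I+\sum_{s\in\Act}a_sa_s^T,\qquad M=Q^{-1},\qquad \Phi=\|u\|_2^2+\sum_{s\in\Act}(1-\lambda_s)^2 .
\end{equation}
Note that $0\prec M\preceq I$. The point $z$ in Line~\ref{l:z} is chosen so that $\Phi$ grows slowly. This keeps $u$ short, which justifies the merges. It also limits the number of retirements, which bounds the number of iterations.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Lexicographically optimal base}\label{algo}
\KwIn{submodular $\nu$ on $\Omega$; positive $q\in\mathbb R^n$.}
Let the groups be the singletons; $\Act=\emptyset$, $u=0$, $M=I$\;
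\For{$t=1,2,\ldots$}{
While two representatives $i\ne j$ satisfy $(e_i-e_j)^TM(e_i-e_j)<\frac1{nt}$, merge their groups and keep $i$ as representative\label{l:merge}\;
$z=M\bigl(u+\sum_{s\in\Act}(1-\lambda_s)a_s\bigr)$\label{l:z}\;
$v=\textsc{Spread}\bigl((z+\frac18Me_i)_{i\in R}\bigr)$, where $R$ is the set of representatives\label{l:v}\;
Order the groups so that $v_{r_1}>\cdots>v_{r_k}$; compute the slopes $\beta_j$ and the cut $a$ of \eqref{eq:cut}\label{l:cut}\;
\lIf{$a=0$}{\Return $x$, where $x_i=\beta_jq_i$ for $i\in G_j$}
$a_t=a/(4\|a\|_1)$\;
While $a_t^TMa_t<\frac1{64}$ and $a_t^Tv>-\frac18$, replace $a_t$ by $2a_t$\label{l:double}\;
$y=Ma_t$;\quad $u=u+y$;\quad $\lambda_s=\lambda_s-a_s^Ty$ for all $s\in\Act$\label{l:step}\;
Add $t$ to $\Act$, with $\lambda_t=1$\label{l:add}\;
Remove from $\Act$ every $s$ with $\lambda_s<\frac12$\label{l:retire}\;
Update $M$ to $\bigl(I+\sum_{s\in\Act}a_sa_s^T\bigr)^{-1}$\label{l:M}\;
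}
\end{algorithm}

\subsection{Correctness and complexity}

Let $Q_t$ and $M_t$ be the matrices at the start of iteration $t$. An iteration is \emph{completed} if it does not return. From now on, $a_t$ denotes the vector after Line~\ref{l:double}. Call $t$ \emph{deep} if $a_t^Tv\le-1/8$ in that iteration. By the stopping rule of Line~\ref{l:double},
\begin{equation}\label{eq:notdeep}
a_t^TM_ta_t\ge1/64\qquad\text{if $t$ is completed and not deep.}
\end{equation}

\begin{lemma}\label{lem:size}
In a completed iteration $t$, Line~\ref{l:double} performs $O(\log(nt))$ doublings, and
\[
a_t^Tv\le0,\qquad a_t^TM_ta_t\le\tfrac1{16},\qquad\|a_t\|_1\le4t(2n)^{23}.
\]
\end{lemma}

\begin{proof}
Put $v^i=z+\frac18M_te_i$. After Line~\ref{l:merge}, any two distinct representatives $i,j$ satisfy
\[
(v^i_i-v^i_j)-(v^j_i-v^j_j)=\tfrac18(e_i-e_j)^TM_t(e_i-e_j)\ge\frac1{8nt}.
\]
So Lemma~\ref{lem:spread} applies with $\delta=1/(16nt)$. The coordinates of $v$ on $R$ then differ by at least $\gamma=1/(8t(2n)^{23})$. By Lemma~\ref{lem:cut}(iii), every positive multiple $b$ of $a$ satisfies $b^Tv\le-\gamma\|b\|_1/2\le0$.

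The initial vector $b=a/(4\|a\|_1)$ has $\|b\|_1=1/4$ and $b^TM_tb\le\|b\|_2^2\le1/16$. A vector $b$ is doubled only if $b^TM_tb<1/64$ and $b^Tv>-1/8$, and the second condition forces $\|b\|_1<1/(4\gamma)$. Hence $a_t^TM_ta_t\le1/16$ and $\|a_t\|_1\le1/(2\gamma)=4t(2n)^{23}$. The last bound also limits the number of doublings.
\end{proof}

\begin{lemma}\label{lem:inv}
After $T\ge0$ completed iterations, let $D$ be the number of deep indices and $N$ the number of retired indices. Then:
\begin{enumerate}[label=(\roman*)]
\item $u=\sum_{s\le T}\lambda_sa_s$, with $\lambda_s\ge0$ for all $s$ and $\lambda_s\ge1/2$ for $s\in\Act$;
\item $\Phi+(D+N)/4\le T/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims hold for $T=0$. Consider a completed iteration $t$, and let $\Act$, $u$ and $\lambda_s$ denote the values at its start. Since $Q_ty=a_t$, Lemma~\ref{lem:size} gives
\begin{equation}\label{eq:energy}
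\|y\|_2^2+\sum_{s\in\Act}(a_s^Ty)^2=y^TQ_ty=a_t^TM_ta_t\le\tfrac1{16}.
\end{equation}

(i) Lines~\ref{l:step} and \ref{l:add} change $\sum_s\lambda_sa_s$ by
\[
a_t-\sum_{s\in\Act}a_sa_s^Ty=a_t-(Q_t-I)y=y,
\]
which is also the change in $u$. By \eqref{eq:energy}, an active multiplier moves by at most $1/4$, so it stays nonnegative. Line~\ref{l:retire} then restores the bound $1/2$ on the active set.

(ii) By the definition of $z$, Line~\ref{l:step} changes $\Phi$ by
\[
2y^T\Bigl(u+\sum_{s\in\Act}(1-\lambda_s)a_s\Bigr)+y^TQ_ty=2y^TQ_tz+y^TQ_ty\le2a_t^Tz+\tfrac1{16}.
\]
We have $v=z+\frac18M_t\pi$ for some probability vector $\pi$. By the Cauchy--Schwarz inequality,
\[
|a_t^TM_t\pi|\le(a_t^TM_ta_t)^{1/2}(\pi^TM_t\pi)^{1/2}\le\tfrac14 ,
\]
so $a_t^Tz\le a_t^Tv+1/32$. The change in $\Phi$ is thus at most $2a_t^Tv+1/8$. This is at most $1/8$ in all cases, and at most $1/8-1/4$ if $t$ is deep. Line~\ref{l:add} leaves $\Phi$ unchanged. Each retirement in Line~\ref{l:retire} removes a term larger than $1/4$ from $\Phi$. Altogether, $\Phi+(D+N)/4$ grows by at most $1/8$.
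\end{proof}

\begin{lemma}\label{lem:safe}
The partition is safe throughout the algorithm.
\end{lemma}

\begin{proof}
The partition into singletons is safe. Suppose that the partition has been safe up to the start of iteration $t$, and let $S$ be a principal set. By Lemma~\ref{lem:cut}(i), $a_s(S)\ge0$ for all $s<t$. Lemma~\ref{lem:inv}(i) then gives
\[
\sum_{s\in\Act}a_s(S)\le2\sum_{s<t}\lambda_sa_s(S)=2u(S)\le2\sqrt{n\Phi}.
\]
The terms on the left are nonnegative, and $\Phi\le(t-1)/8$ by Lemma~\ref{lem:inv}(ii). Therefore
\[
\mathbf 1_S^TQ_t\mathbf 1_S=|S|+\sum_{s\in\Act}a_s(S)^2\le n+4n\Phi\le nt .
\]
If $S$ contains exactly one of $i$ and $j$, the Cauchy--Schwarz inequality yields
\[
1=\bigl((e_i-e_j)^T\mathbf 1_S\bigr)^2\le(e_i-e_j)^TM_t(e_i-e_j)\cdot nt,
\]
so the pair $i,j$ fails the test of Line~\ref{l:merge}. Two groups that are merged thus lie both inside or both outside $S$.
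\end{proof}

\begin{lemma}\label{lem:count}
The algorithm completes $O(n\log n)$ iterations.
\end{lemma}

\begin{proof}
Suppose that $T\ge1$ iterations have been completed. As $\Phi\ge0$, Lemma~\ref{lem:inv}(ii) gives $D+N\le T/2$. So there are $m\ge T/2$ indices $s_1<\cdots<s_m$ that are still active and not deep. For $0\le h\le m$, put
\[
C_h=I+\sum_{j\le h}a_{s_j}a_{s_j}^T .
\]
Retirement is permanent, so $s_1,\ldots,s_{h-1}$ were active at the start of iteration $s_h$. Hence $C_{h-1}\preceq Q_{s_h}$, that is, $C_{h-1}^{-1}\succeq M_{s_h}$. By \eqref{eq:notdeep},
\[
\frac{\det C_h}{\det C_{h-1}}=1+a_{s_h}^TC_{h-1}^{-1}a_{s_h}\ge\frac{65}{64}.
\]
On the other hand, by Lemma~\ref{lem:size}, every eigenvalue of $C_m$ is at most $1+\sum_{s\le T}\|a_s\|_2^2\le17T^3(2n)^{46}$. It follows that
\[
(65/64)^{T/2}\le\bigl(17T^3(2n)^{46}\bigr)^n .
\]
Let $\rho=T/n$. Since $\ln(65/64)\ge1/65$, taking logarithms gives $\rho\le390\ln\rho+O(\log n)$. As $390\ln\rho\le\rho/2+O(1)$, we conclude that $\rho=O(\log n)$.
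\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:count}, the algorithm returns within $O(n\log n)$ iterations. Its output is $x^*$, by Lemma~\ref{lem:safe} and Lemma~\ref{lem:cut}(ii). Each iteration makes at most $n$ queries, all in Line~\ref{l:cut}.

We now count operations. Line~\ref{l:merge} needs a single scan of the pairs, because $M$ is fixed during the scan and no new representative appears. It costs $O(n^2)$. Lines~\ref{l:z} and \ref{l:step} cost $O(n^2+n|\Act|)=O(n^2\log n)$. Line~\ref{l:v} costs $O(n^2\log n)$ by Lemma~\ref{lem:spread}, and the remaining lines before Line~\ref{l:M} cost no more. Line~\ref{l:M} is carried out by applying
\[
(Q\pm bb^T)^{-1}=M\mp\frac{Mbb^TM}{1\pm b^TMb}
\]
once for each cut $b$ that is added or retired. All the matrices being inverted are $\succeq I$, so no denominator vanishes. Each cut is added once and retired at most once, so the whole run has $O(n\log n)$ such updates, each of cost $O(n^2)$. The total is $O(n^3\log^2n)$.

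The size of the numbers is bounded in Appendix~\ref{app:bits}. The statement on $\mathrm{UE}(\mu)$ is the case $\nu=\bar\mu$, $q=\mathbf 1_\Omega$.
\end{proof}

\section{Computing related quantities}

\subsection{Divergences and other entropies}\label{sec:div}

Algorithm~\ref{algo} never refers to the entropy function, so it serves other uncertainty measures as well.

\begin{proposition}
Let $\mu$ be a 2-monotone lower probability and $q$ a positive probability vector. In time $O(n^2\log n\,\EO+n^3\log^2n)$, one can deterministically find the minimizer of $\sum_ip_i\log(p_i/q_i)$ over $\mathcal P(\mu)$. The same bound holds for finding a member of $\mathcal P(\mu)$ that maximizes the R\'enyi entropy $\frac1{1-r}\log\sum_ip_i^r$ for all $r\in(0,1)\cup(1,\infty)$.
\end{proposition}

\begin{proof}
Apply Propositions~\ref{prop:base}(b) and \ref{prop:main} to $\bar\mu$. For the divergence, use the weights $q$ and $\varphi(\xi)=\xi\log\xi$. For R\'enyi entropies, use unit weights, with $\varphi(\xi)=\xi^r$ if $r>1$ and $\varphi(\xi)=-\xi^r$ if $r<1$.
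\end{proof}

\subsection{Submodular function minimization}\label{sec:sfm}

\begin{proposition}
Let $\nu$ be submodular and $q$ positive. The largest minimizers of $\nu(A)-\alpha q(A)$, for all $\alpha\in\mathbb R$ together, can be found deterministically in time $O(n^2\log n\,\EO+n^3\log^2n)$. The case $\alpha=0$ is SFM.
\end{proposition}

\begin{proof}
Compute $x^*$, sort the ratios $x_i^*/q_i$, and apply Proposition~\ref{prop:base}(a).
\end{proof}

\begin{remark}\label{rem:converse}
Finding the distribution of maximum entropy is no easier than SFM. Given a submodular $\nu$, use $n+1$ queries to compute $K=1+\max_i|\nu(\Omega)-\nu(\Omega\setminus\{i\})|$ and $Z=\nu(\Omega)+Kn$. By submodularity, $\nu(A)+K|A|$ is strictly increasing in $A$. So $\bar\mu(A)=(\nu(A)+K|A|)/Z$ is the dual of a 2-monotone lower probability. If $p$ is its distribution of maximum entropy, then $Zp-K\mathbf 1_\Omega$ lies in $B(\nu)$ and has tight level sets for unit weights. Hence $\{i:p_i\le K/Z\}$ minimizes $\nu$. An algorithm finding $p$ with $o(n^2\log n)$ queries would thus give the same bound for general SFM, which to our knowledge is open.
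\end{remark}

\section{Conclusion}

We have shown that the upper entropy of a 2-monotone lower probability can be computed exactly and deterministically within the best strongly polynomial bound previously known for one submodular minimization. The gain comes from treating all the sets of the decomposition together, through a cut that each of them satisfies.

Our results are worst-case bounds. The constants in the analysis are large and we have run no experiments, so we make no claim of practical speed against Frank--Wolfe or against the algorithms for special models in \citet{vu}. We also do not prove that $O(n^2\log n)$ queries are optimal. The deterministic lower bound of $\Omega(n\log n)$ for SFM \citep{cgjs} carries over to the distribution of maximum entropy by Remark~\ref{rem:converse}, and a factor $n$ remains between the two.

\appendix

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

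\begin{proof}
Let $x^*$ minimize $\sum_ix_i^2/q_i$ over $B(\nu)$. If $x_i^*/q_i<x_j^*/q_j$, a small move along $e_i-e_j$ lowers the objective and so must leave $B(\nu)$. Hence some tight set $A_{ij}$ contains $i$ but not $j$. A level set $S\notin\{\emptyset,\Omega\}$ equals $\bigcup_{i\in S}\bigcap_{j\notin S}A_{ij}$ and is therefore tight. This proves existence.

Now let $x^*$ be any member of $B(\nu)$ with tight level sets, and let $S=\{i:x_i^*\le\alpha q_i\}$. For every $A$,
\[
\nu(A)-\alpha q(A)\ge(x^*-\alpha q)(A)\ge(x^*-\alpha q)(S)=\nu(S)-\alpha q(S),
\]
and the second inequality is strict unless $A\subseteq S$. This proves (a).

For every $x\in B(\nu)$,
\[
\sum_i(\alpha q_i-x_i)_+\ge\alpha q(S)-x(S)\ge\alpha q(S)-\nu(S)=\sum_i(\alpha q_i-x_i^*)_+ .
\]
This is (b) for $\varphi(\xi)=(\alpha-\xi)_+$. For affine $\varphi$, the objective is constant on $B(\nu)$. On the finitely many ratios $x_i/q_i$ and $x_i^*/q_i$, any convex $\varphi$ agrees with an affine function plus a nonnegative combination of functions $(\alpha-\xi)_+$. This proves (b). Uniqueness follows from (b) with the strictly convex function $\varphi(\xi)=\xi^2$.
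\end{proof}

\section{Proof of Lemma~\ref{lem:spread}}\label{app:spread}

\paragraph{Part 1: avoiding weighted points on a segment.}
Let $E$ be a nonempty finite set. Each $f\in E$ has a point $\tau_f\in[0,1]$ and a weight $w_f>0$, and $W=\sum_fw_f$. We claim that $O(|E|)$ operations suffice to find $\theta\in[0,1]$ and weights $w'_f>0$ such that
\begin{equation}\label{eq:avoid}
\sum_fw'_f\le6W,\qquad|\theta-\tau_f|\ge\frac19\Bigl(\frac{w_f}{w'_f}\Bigr)^4\quad\text{for all }f\in E.
\end{equation}

\begin{proof}
Put $\bar w_f=w_f+W/|E|$, so that $\bar w(E)=2W$. Start with $J_0=[0,1]$ and $E_0=E$. While $E_h\ne\emptyset$, do the following. Divide $J_h$ into three intervals of equal length. Among their interiors, choose one, $U_h$, for which the set $E_{h+1}=\{f\in E_h:\tau_f\in U_h\}$ has the least $\bar w$-weight. Let $J_{h+1}$ be the closed middle third of $U_h$.

The interval $J_h$ has length $9^{-h}$, and $\bar w(E_h)\le2W3^{-h}$. Since $\bar w_f\ge W/|E|$, we also have $|E_h|\le2|E|3^{-h}$. The process therefore stops after $O(\log(2|E|))$ steps and $O(|E|)$ operations. Let $\theta$ be the midpoint of the last interval, and set $w'_f=2^h\bar w_f$ for $f\in E_h\setminus E_{h+1}$. Then
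\[
\sum_fw'_f\le\sum_{h\ge0}2^h\cdot2W3^{-h}=6W.
\]
For $f\in E_h\setminus E_{h+1}$ we have $\tau_f\notin U_h$ and $\theta\in J_{h+1}$. Hence
\[
|\theta-\tau_f|\ge9^{-h-1}\ge\tfrac19\,16^{-h}\ge\tfrac19(w_f/w'_f)^4.\qedhere
\]
\end{proof}

\paragraph{Part 2: combining the vectors.}
We first record an elementary fact. If $\psi$ is affine and $\tau$ minimizes $|\psi|$ on $[0,1]$, then
\begin{equation}\label{eq:affine}
|\psi(\theta)|\ge|\theta-\tau|\max\{|\psi(0)|,|\psi(1)|\}\qquad\text{for all }\theta\in[0,1].
\end{equation}
Indeed, if $\psi(\tau)=0$, the absolute value of the slope is at least $\max\{|\psi(0)|,|\psi(1)|\}$. Otherwise $|\psi|$ is affine and positive on $[0,1]$. If it is constant, \eqref{eq:affine} is clear. If not, $\tau$ is an endpoint, the maximum is at $1-\tau$, and $|\psi(\theta)|\ge|\theta-\tau|\,|\psi(1-\tau)|$.

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
If $|R|=1$, return the only vector. Otherwise let $E$ be the set of unordered pairs in $R$, and let $\kappa=\lceil\log_2n\rceil$. List the vectors $v^i$, with repetitions if needed, so that the list has $2^\kappa\le2n$ entries. We perform $\kappa$ rounds. After $\ell$ rounds, the list has $2^{\kappa-\ell}$ entries, each a convex combination of the $v^i$. Each pair $f=\{i,j\}$ has a weight $w_f>0$ and is assigned to one entry $v^{(f)}$ of the list, in such a way that
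\begin{equation}\label{eq:round}
\sum_fw_f\le6^\ell n^2,\qquad\bigl|v^{(f)}_i-v^{(f)}_j\bigr|\ge\delta\,9^{-\ell}w_f^{-4}.
\end{equation}
For $\ell=0$, take $w_f=1$ and assign $\{i,j\}$ to whichever of $v^i$ and $v^j$ separates coordinates $i$ and $j$ more.

In a round, arrange the entries in couples. For $f=\{i,j\}$, let $(v',v'')$ be the couple containing $v^{(f)}$. Put
\[
\psi_f(\theta)=(1-\theta)(v'_i-v'_j)+\theta(v''_i-v''_j),
\]
and let $\tau_f$ minimize $|\psi_f|$ on $[0,1]$. Apply Part~1 once, to all of $E$, to get $\theta$ and $w'$. Replace each couple $(v',v'')$ by the single entry $(1-\theta)v'+\theta v''$, which inherits the pairs assigned to $v'$ or $v''$. By \eqref{eq:avoid}, \eqref{eq:affine} and \eqref{eq:round},
\[
|\psi_f(\theta)|\ge\frac19\Bigl(\frac{w_f}{w'_f}\Bigr)^4\delta\,9^{-\ell}w_f^{-4}=\delta\,9^{-\ell-1}(w'_f)^{-4}.
\]
So \eqref{eq:round} holds for $\ell+1$ with the weights $w'$.

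After $\kappa$ rounds, one vector $v$ remains and every weight is at most $6^\kappa n^2$. Since $9\cdot6^4<2^{14}$, all pairs $\{i,j\}\in E$ satisfy
\[
|v_i-v_j|\ge\delta\,(9\cdot6^4)^{-\kappa}n^{-8}\ge\delta\,(2n)^{-14}n^{-8}\ge\delta\,(2n)^{-22}.
\]
A round costs $O(|E|+n2^\kappa)=O(n^2)$ operations, so the total is $O(n^2\log n)$.
\end{proof}

\section{Proof of the size bound in Proposition~\ref{prop:main}}\label{app:bits}

\begin{proof}
Call a rational \emph{short} if, in lowest terms, it has $\operatorname{poly}(n,L)$ bits. Each $c_j$ in \eqref{eq:cut} is an oracle value minus a linear interpolation of two oracle values, at abscissas that are sums of entries of $q$. The cut $a$ is thus short, with a bound that does not depend on the ordering or on the iteration. By Lemmas~\ref{lem:size} and \ref{lem:count}, $a_t=2^ha/(4\|a\|_1)$ with $h=O(\log n)$, so the same is true of $a_t$. In particular, the sizes of the cuts do not compound from one iteration to the next.

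Every matrix inverted by the algorithm, including those met within Line~\ref{l:M}, is the identity plus $O(n\log n)$ terms $a_sa_s^T$. Its inverse is short by Cramer's rule. So each $y=M_ta_t$ is short. The vector $u$ is a sum of $O(n\log n)$ such vectors, and each $\lambda_s$ is $1$ minus a sum of $O(n\log n)$ terms $a_s^Ty$. These are short, and so are $z$ and the input to \textsc{Spread}.

Within \textsc{Spread}, each $\theta$ has a denominator dividing $2\cdot9^h$ with $h=O(\log n)$. After $\ell$ rounds, the weights are at most $6^\ell n^2$ and have denominators dividing $|E|^\ell$. There are $O(\log n)$ rounds, so the entries of the list and the points $\tau_f$ are short as well.
\end{proof}

\end{document}
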